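# Inference-Time Amplification from an Average Edge: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate must a judge be, on average, for a weak reasoning model to be amplified to arbitrary depth? We consider a proposer that takes a correct step with probability at least $\alpha$, and a comparator that prefers correct steps to incorrect ones with average probability at least $\frac12+\sigma$. The comparator's mistakes may be permanent, intransitive and adversarially placed. We prove a sharp threshold at $\alpha+2\sigma=1$. Above it, the optimal worst-case accuracy on a task of depth $L$ equals the optimal accuracy on a one-step task, and $\Theta(L\log L)$ calls are necessary and sufficient to approach it. Below it, the optimal accuracy is $\Theta((\alpha/(1-2\sigma))^L)$, even with unlimited computation. Protocols that compare only alternative steps from the same state decay exponentially on both sides of the threshold. We then determine the threshold for every finite-arity judge described by convex average-case guarantees, including critics, listwise judges and self-consistency.

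## 1 Introduction

A judge that misranks two candidates once may misrank them every time. This matters for the theory of inference-time amplification. Sunkaraneni et al. (2026) show that a weak proposer can be carried through many reasoning steps if the judge has an edge on *every* pair of a sound and an unsound step. Repeated votes then drive each error to zero.

Their experiments measure a different quantity, the edge *averaged* over such pairs. A judge with average accuracy $70\%$ may be permanently wrong on $30\%$ of pairs. Indeed, on their SWE-bench pool, fifteen votes per pair did no better than three. This leads to our question:

> *When does an average edge suffice to amplify a weak model to any depth?*

For a single decision, there is a ceiling. Let $\alpha$ be the probability of proposing a correct step and $\sigma$ the average edge, and put
$$
\theta=1-2\sigma,\qquad c=\frac{\alpha}{\alpha+\theta(1-\alpha)},\qquad R=\frac{\alpha}{\theta}.
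$$
The best possible selector has worst-case accuracy $c<1$: it multiplies the odds of success by $1/\theta$. One would therefore expect accuracy $c^L$ after $L$ steps. We show that the optimal accuracy $V_L$ instead satisfies
$$
V_L=c\quad\text{if }\alpha+2\sigma>1,\qquad\qquad V_L=\Theta(R^L)\quad\text{if }\alpha+2\sigma<1.
$$

For example, take a comparator with $70\%$ average accuracy and $L=50$. With $\alpha=0.7$, choosing the best step at each state guarantees accuracy only about $10^{-5}$, while our protocol approaches $0.795$. With $\alpha=0.5$, no protocol can guarantee more than about $10^{-4}$.

The mechanism is that a state can be judged by its continuations. Above the threshold, a wrong state cannot produce enough convincing continuations to imitate a right one. Below the threshold, it can.

**Contributions.**

1. **We determine when an average edge implies a worst-case edge.** If $\alpha+2\sigma>1$, a constant number of calls simulates a comparator with an edge on every valid–invalid pair of unfinished states, and its votes are independent. If $\alpha+2\sigma<1$, no simulation exists (Theorem 1).

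2. **We determine the optimal accuracy on both sides of the threshold.** The value is exact above the threshold and tight to a constant factor below it. We also find the optimal dependence of cost on depth (Theorem 2). Comparisons between different branches are necessary (Proposition 2).

3. **We characterize amplification for arbitrary judges.** Every convex specification of a judge's average behavior has a threshold, given by a finite-dimensional feasibility problem. Above it, a beam of constant width reaches any depth. Below it, every protocol decays exponentially (Theorem 3).

## 2 Related Work

**Amplification by repeated comparison.** The closest results are the committee bound of Sunkaraneni et al. (2026) and the knockout analysis of Chen et al. (2024). Both require an edge on every correct–incorrect pair. The league analysis of Chen et al. permits systematic errors, but requires some correct answers to outscore every incorrect one. An average edge implies neither condition.

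**Ceilings from imperfect verifiers.** False positives limit resampling (Stroebl et al., 2024), and Dorner et al. (2025) compute this limit from the verifier's ROC curve. Our hard instances are built from the same false-positive obstruction. Huang et al. (2025) avoid overoptimization using truncated linear weights on rewards; we use such weights on ranks. These works concern the selection of finished answers.

**Process verifiers.** Joo and Klabjan (2026) show how selection errors compound with depth. Rohatgi et al. (2025), Golowich et al. (2026) and Zhu and Lu (2026) obtain polynomial guarantees for backtracking or particle methods. They assume a numerical score that approximates a value function or nearly satisfies its Bellman equation. Balcan et al. (2026) amplify weak generators by training a verifier with expert feedback. Our judge is fixed, gives no numerical score, and is unconstrained on any particular pair.

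**Boosting, ranking and error thresholds.** The proof of Theorem 3 uses convex duality, as does the minimax account of boosting (Freund and Schapire, 1996). We use the theorem of Ailon and Mohri (2008) that Quicksort preserves bipartite ranking error. Our population protocol is related to the method of Aldous and Vazirani (1994). Its analysis follows the balance between selection and mutation in Eigen (1971), Lehre (2011) and Lehre and Yao (2012), where a selection mechanism is specified in advance. Here we optimize over all protocols against an adversarial judge. Boczkowski et al. (2021) prove a different threshold, for locating a node in a tree with permanently noisy advice.

## 3 Search with an Average-Edge Comparator

We use a tree version of the valid-state systems of Sunkaraneni et al. (2026).

**Definition 1 (Instance).** An instance is a countable rooted tree of *states* whose leaves all have depth $L$, together with three objects.

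- A hidden set of *valid* states. The root is valid, and children of invalid states are invalid. Valid leaves are the correct solutions.
- A *proposer*. A call at a non-leaf state $s$ returns a child drawn from a distribution $P_s$.
- A *comparator*. A call on two states $a,b$ of equal depth selects $a$ with probability $W(a,b)=1-W(b,a)$.

Calls use independent randomness. However, $W(a,b)$ may be $0$ or $1$, so repeating a call may reveal nothing. No transitivity is assumed. A judge with ties or position bias takes this form after randomizing the presentation order and breaking ties with a coin.

Write $g_s$ and $b_s$ for $P_s$ conditioned on the child being valid and invalid, respectively. Fix $\alpha\in(0,1)$ and $\sigma\in(0,\frac12)$, and define $\theta,c,R$ as above.

**Assumption 1 (Coverage).** At every valid non-leaf state, the proposer returns a valid child with probability at least $\alpha$.

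**Assumption 2 (Average edge).** Let $s$ be a valid non-leaf state, and let $s'$ be any state of the same depth for which $b_{s'}$ is defined. Then
$$
\mathbb E_{a\sim g_s,\;b\sim b_{s'}}\,W(a,b)\ \ge\ \tfrac12+\sigma .
$$

Equivalently, the average error is at most $\theta/2$. Unlike the pointwise assumption of Sunkaraneni et al., this constrains only averages and needs no critic. It does extend to children of different states, including invalid ones. Proposition 2 shows that this extension is necessary.

**Protocols.** A protocol knows $L,\alpha,\sigma$, makes finitely many adaptive calls, and outputs a leaf. Its *accuracy* is its worst-case probability of outputting a valid leaf, over instances satisfying the assumptions. Let $V_L$ be the supremum of this accuracy over protocols. A *terminal verifier*, which reports whether a leaf is valid at the cost of one call, is available only where we say so.

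Throughout, $\Delta=\alpha+2\sigma-1=\alpha-\theta$.

## 4 Average and Worst-Case Identifiability

The comparator may always prefer a particular invalid state to a particular valid one. We can avoid that comparison by letting their children compete.

**The duel.** Given non-leaf states $s,s'$ of equal depth, draw $n$ children of each, and take one vote on each of the $n^2$ cross pairs. For a subset $A$ of the samples from $s$, let $u(A)=|A|/n$. Let $\ell(A)$ be the number of votes lost by members of $A$, divided by $n^2$. Define
$$
\Gamma=\max_A\Big\{2\alpha\,u(A)-\tfrac12u(A)^2-\ell(A)\Big\},
$$
which can be computed by sorting the samples by their losses. Define $\Gamma'$ in the same way for $s'$. Select $s$ with probability $\frac12+(\Gamma-\Gamma')/(4\alpha^2)$.

**Theorem 1 (From average to worst-case edge).** *If $\Delta>0$ and $n=\lceil2/\Delta\rceil$, then for every valid $s$ and every invalid $s'$ of the same depth less than $L$, the duel selects $s$ with probability at least*
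$$
\frac12+\frac{\Delta}{8\alpha}.
$$
*If $\Delta<0$ and $L\ge2$, no procedure selects the valid state with probability above $\frac12$ on all such pairs in all instances.*

The proof rests on the inequality $\Gamma+\Gamma'\le2\alpha^2$, which holds for every table of votes. Two states cannot both have a large set of children that rarely lose. A valid state does have such a set, namely its valid children.

Repeated duels are independent even when the comparator is deterministic, since each draws new children. The pointwise edge assumed in earlier work thus becomes a consequence of an average edge, at every depth but the last.

## 5 Local-to-Global Amplification

We next give an optimal rule for one decision. Taking the tournament winner is unsafe, because a small mass of invalid candidates may beat all the others. The rule must spread its choice over the top of the ranking.

**The selector.** Given an integer $m\ge1$ and $p_0\in(0,1]$, let
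$$
\zeta=\theta m+(1-\theta)\big(1+(m-1)p_0\big),\qquad r=\lceil\zeta\rceil\le m .
$$
The selector $\mathsf{Sel}_{m,p_0}$ draws $m$ candidates and orders them by randomized Quicksort, with one vote per comparison. It then picks two of the first $r$ positions, uniformly with replacement, and returns the candidate in the better position. It makes at most $m^2$ calls.

**Lemma 1 (One-step selection).** *Suppose candidates are drawn independently from $pg+(1-p)b$, where $g$ is supported on valid states and $b$ on invalid states of one depth. Suppose $p\ge p_0$ and, if $p<1$, that $\mathbb E_{g\otimes b}W\ge\frac12+\sigma$. Then $\mathsf{Sel}_{m,p_0}$ returns a valid state with probability at least*
$$
\frac{p_0}{\theta+(1-\theta)p_0+2/m}.
$$

With $p_0=\alpha$, the bound tends to $c$. For small $p_0$, it tends to about $p_0/\theta$. Selection is therefore most effective when valid candidates are rare.

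**The population protocol.** Fix targets $x_0,x_1,\ldots\in(0,1]$ and start with $N$ copies of the root. To draw a candidate from the population at depth $t$, choose a uniform member and call the proposer on it. Form the next population from $N$ independent runs of $\mathsf{Sel}_{m,\alpha x_t}$ on such candidates. Put
$$
F_m(x)=\frac{\alpha x}{\theta+(1-\theta)\alpha x+2/m}.
$$

**Lemma 2 (Survival of a valid fraction).** *Let $\eta\in(0,1)$, and suppose $x_{t+1}\le(1-\eta)F_m(x_t)$ for all $t<L$. With probability at least*
$$
1-L\exp\big(-\eta^2N\min_t x_t/2\big),
$$
*the population at each depth $t\le L$ has a valid fraction of at least $x_t$.*

A small valid fraction is multiplied by $\alpha$ when steps are proposed, and by about $1/\theta$ when they are selected. It survives if $R>1$. A few duels at depth $L-1$ can then extract a valid state.

**Theorem 2 (Amplification threshold).** *Fix $\alpha,\sigma$ and $\delta\in(0,c)$. Asymptotic constants may depend on these parameters.*

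1. *If $\alpha+2\sigma>1$, then $V_L=c$ for every $L\ge1$. Accuracy $c-\delta$ is attained with $O(L\log L)$ calls, and any fixed positive accuracy requires $\Omega(L\log L)$ calls.*

2. *If $\alpha+2\sigma\le1$, then*
$$
\frac{R^L}{1+2\sigma\sum_{j=1}^LR^j}\ \le\ V_L\ \le\ \min\{c,R^L\}.
$$
*In particular, if $\alpha+2\sigma<1$, then $\frac{1-R}{1-\alpha}R^L\le V_L\le R^L$.*

3. *Suppose a terminal verifier is available. If $\alpha+2\sigma>1$, accuracy $1-\delta$ is attained with $O(L\log L)$ calls. Otherwise, accuracy $\frac12$ requires at least $\frac12R^{-L}-1$ calls and is attained with $R^{-L}\operatorname{poly}(L)$ calls. Polynomial cost is therefore possible exactly when $\alpha+2\sigma\ge1$.*

Above the threshold, the entire loss $1-c$ comes from the last step, which has no continuations to compare. The preceding $L-1$ steps cost computation but no accuracy.

## 6 Decoys and Accuracy Ceilings

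The accuracy ceilings come from one construction.

**The decoy tree.** Fix a rate $\varphi\in[\alpha,1]$ and a large integer $M$. Every non-leaf state has $M$ *marked* children, each proposed with probability $\varphi/M$, and one unmarked child, proposed with probability $1-\varphi$. The comparator prefers marked states to unmarked states and otherwise flips a fair coin. At each valid state, a uniformly random set of $\lceil\alpha M/\varphi\rceil$ marked children is declared valid. All other children are invalid.

Every valid step looks convincing, and so do some invalid steps. The average edge allows a fraction $\theta$ of the children of an invalid state to be marked. When $\alpha\le\theta$, this is enough to make valid and invalid states look identical.

**Proposition 1 (Ceilings).**

1. *For all parameters, $V_L\le c$.*
2. *If $\alpha\le\theta$, then $V_L\le R^L$. With a terminal verifier and at most $C$ calls, accuracy is at most $(C+1)R^L$.*
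3. *There is $\Lambda=\Lambda(\alpha,\sigma)>1$ such that, without a terminal verifier, accuracy $v\in(0,1)$ requires at least $L\log_\Lambda\frac{L}{2\ln(1/v)}$ calls.*

The same tree shows which comparisons are needed.

**Proposition 2 (Other branches are necessary).** *For all $\alpha$ and $\sigma$, the optimal accuracy is exactly $c^L$ under either of the following changes:*

1. *the protocol may compare only states with the same parent;*
2. *Assumption 2 is required only when $s'$ is valid.*

The first case covers every comparator committee that chooses among the next steps of a single state, even with backtracking. The second concerns how judges are evaluated. Step-level supervision often stops at the first mistake (Lightman et al., 2023). An average edge on such data does not prevent exponential decay. The judge must also be accurate on continuations of reasoning that has already gone wrong.

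## 7 Thresholds for Arbitrary Judges

We now show that decoys are the only obstruction, whatever the form of the judge.

A *$k$-ary judge* maps $k$ states of equal depth to a random verdict in a finite set $O$. Fix an integer $d\ge1$. Given distributions $\nu_0,\ldots,\nu_d$ on states and a map $f:[k]\to\{0,\ldots,d\}$, let $T_f(\nu_0,\ldots,\nu_d)$ be the law of the verdict when slot $i$ receives an independent draw from $\nu_{f(i)}$. Write $T=(T_f)_f$.

A *specification* is a nonempty compact convex set $K$ of such arrays. Any consistent list of non-strict linear bounds on average verdict rates defines one. The protocol knows $K$, and the following replaces Assumption 2.

**Assumption 3 (Specified judge).** If $s$ is valid and $s_1,\ldots,s_d$ are distinct invalid states, all of the same depth less than $L$, then
$$
T(g_s,P_{s_1},\ldots,P_{s_d})\in K .
$$

**Definition 2 (Decoy threshold).** A *decoy judge* assigns a verdict law $D(z,\pi)$ to each vector of marks $z\in\{0,1\}^k$ and each partition $\pi$ of $[k]$. Its statistics at rate $\varphi$ are
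$$
T_f=\mathbb E\,D(Z,\pi_f).
$$
Here $\pi_f$ is the partition into level sets of $f$. The mark $Z_i$ equals $1$ if $f(i)=0$, and the remaining marks are independent Bernoulli$(\varphi)$ variables. Let $\mathcal N_\varphi$ be the polytope of all arrays obtained in this way, and set
$$
\theta_K=\max\{\varphi\in[0,1]:K\cap\mathcal N_\varphi\ne\emptyset\},
$$
with $\theta_K=0$ if there is no such $\varphi$.

The maximum exists by compactness. A decoy judge sees only which candidates are marked and which are siblings. When $K$ is a polytope, testing a given rate is a linear program.

**Theorem 3 (General threshold).** *Suppose Assumptions 1 and 3 hold, and let $\delta\in(0,1)$.*

1. *If $\alpha>\theta_K$, there is a protocol using $O(L\log^2(2L/\delta))$ calls that retains at most $d$ states at each depth less than $L$. With probability at least $1-\delta$, every retained list contains a valid state. Its accuracy is at least $(1-\delta)\alpha/d$, for every $L$. The constant in the cost depends on $\alpha$ and the specification.*

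2. *If $\alpha<\theta_K$, every protocol has accuracy at most $(\alpha/\theta_K)^L$.*

**Corollary 1 (Explicit thresholds).** *The thresholds for four standard judges are as follows.*

| Judge | Average-case guarantee | $\theta_K$ |
|---|---|---|
| Critic ($k=d=1$) | Accepts valid steps at rate $\ge1-\gamma$ and rejects invalid steps at rate $\ge\beta>\gamma$ | $\dfrac{1-\beta}{1-\gamma}$ |
| Comparator ($k=2$, $d=1$) | Accuracy $\ge\frac12+\sigma$, averaged over positions | $1-2\sigma$ |
| Listwise judge ($d=k-1$) | Finds the valid step among children of $k$ different states at rate $\ge\kappa\in(\frac1k,1)$, averaged over positions | Root in $(0,1)$ of $1-(1-\varphi)^k=k\kappa\varphi$ |
| Self-consistency ($k=2$, $d=1$) | Two valid siblings agree at rate $\ge\rho_1$; two children of an invalid state agree at rate $\le\rho_0<\rho_1$ | $\sqrt{\rho_0/\rho_1}$ |

*For finitely many judges with separate specifications, the threshold is the minimum of their individual thresholds.*

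In particular, combining a critic with a comparator does not improve the worst-case threshold unless something is known about their joint errors.

## 8 Discussion and Limitations

Coverage and judge accuracy can be exchanged along the line $\alpha+2\sigma=1$. A judge with $90\%$ average accuracy supports any depth once $\alpha>0.2$. A judge with $59\%$ accuracy requires $\alpha>0.82$. These two accuracies correspond to the MATH and repository-aware SWE-bench edges reported by Sunkaraneni et al. They are only illustrations, since those edges were measured on finished answers and pooled across tasks.

Our assumptions average over proposals but must hold at every relevant pair of parent states. Lemma 2 needs less: its proof uses only the coverage and edge of the candidate distributions that actually arise. We report no experiments.

Three questions remain open. On the line $\alpha+2\sigma=1$, we know only that $1/(1+2\sigma L)\le V_L\le c$. We have not optimized the dependence of cost on $\Delta$. Theorem 3 does not cover $\alpha=\theta_K$, and its rate of decay need not be tight for every specification.

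## References

- N. Ailon and M. Mohri. An efficient reduction of ranking to classification. COLT, 2008.
- D. Aldous and U. Vazirani. "Go with the winners" algorithms. FOCS, 1994.
- M.-F. Balcan, A. Blum, K. Fragkia, Z. Li and D. Sharma. Verify to amplify: Improving reasoning via learned chain-of-thought verification. arXiv:2603.03538, 2026.
- L. Boczkowski, U. Feige, A. Korman and Y. Rodeh. Navigating in trees with permanently noisy advice. *ACM Transactions on Algorithms*, 2021.
- Y. Chen, X. Pan, Y. Li, B. Ding and J. Zhou. Provable scaling laws for the test-time compute of large language models. arXiv:2411.19477, 2024.
- F. Dorner, Y. Chen, A. Cruz and F. Yang. ROC-n-reroll: How verifier imperfection affects test-time scaling. arXiv:2507.12399, 2025.
- M. Eigen. Selforganization of matter and the evolution of biological macromolecules. *Naturwissenschaften*, 1971.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
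- Y. Freund and R. Schapire. Game theory, on-line prediction and boosting. COLT, 1996.
- N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- A. Huang et al. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. ICML, 2025.
- T. Joo and D. Klabjan. Mitigating over-optimization in PRM-guided search in mathematical reasoning by optimizing the guide. arXiv:2608.30051, 2026.
- P. K. Lehre. Fitness-levels for non-elitist populations. GECCO, 2011.
- P. K. Lehre and X. Yao. On the impact of mutation-selection balance on the runtime of evolutionary algorithms. *IEEE Transactions on Evolutionary Computation*, 2012.
- H. Lightman et al. Let's verify step by step. arXiv:2305.20050, 2023.
- D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
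- B. Stroebl, S. Kapoor and A. Narayanan. Inference scaling fLaws: The limits of LLM resampling with imperfect verifiers. 2024.
- V. Sunkaraneni, P. Beneventano, R. Neumarker, T. Poggio and T. Galanti. Inference-time amplification of weak reasoning models. arXiv:2605.14163, 2026.
- Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## A Proofs

### A.1 Identifiability

#### Proof of Theorem 1

Take subsets $A,A'$ of the two samples, with relative sizes $u,u'$. Every vote in $A\times A'$ is lost by one of its two participants, so $\ell(A)+\ell(A')\ge uu'$. The sum of the two objectives is therefore at most
$$
2\alpha(u+u')-\tfrac12(u+u')^2\le2\alpha^2 .
$$
Hence $\Gamma+\Gamma'\le2\alpha^2$. The empty set shows that $\Gamma,\Gamma'\ge0$, so the duel's selection probability lies in $[0,1]$.

Let $s$ be valid and $s'$ invalid, and let $p\ge\alpha$ be the probability of a valid child at $s$. Form $A$ by keeping each valid sample from $s$ independently with probability $\alpha/p$. Then $|A|\sim\operatorname{Bin}(n,\alpha)$, and the members of $A$ have law $g_s$. All samples from $s'$ have law $b_{s'}$. Thus
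$$
\mathbb Eu(A)=\alpha,\qquad \mathbb Eu(A)^2\le\alpha^2+\frac\alpha n,\qquad \mathbb E\ell(A)\le\frac{\alpha\theta}2 .
$$
It follows that $\mathbb E\Gamma\ge\alpha^2+\frac\alpha2(\Delta-\frac1n)$. Consequently,
$$
\mathbb E(\Gamma-\Gamma')\ \ge\ 2\,\mathbb E\Gamma-2\alpha^2\ \ge\ \alpha\Big(\Delta-\frac1n\Big)\ \ge\ \frac{\alpha\Delta}2 .
$$
Dividing by $4\alpha^2$ gives the claimed edge.

For $\Delta<0$, use the decoy tree with $\varphi=\theta$. Section A.3 verifies that each of its labelings satisfies both assumptions. Choose $M$ so that $\lceil RM\rceil<M$, and fix two marked children of the root. In one labeling, only the first of the two is valid. In another, only the second is. The proposer and comparator are identical in the two instances, so no procedure succeeds with probability above $\frac12$ in both. ∎

### A.2 Local-to-Global Amplification

We first include a proof of the Quicksort identity that we use.

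**Lemma 3 (Ailon and Mohri, 2008).** *Fix a tournament whose vertices are labeled valid or invalid. Run Quicksort with uniform pivots, placing winners first. The expected number of valid–invalid pairs ordered with the invalid vertex first equals the number of valid–invalid pairs won by the invalid vertex.*

*Proof.* Write $a\to b$ when $a$ beats $b$. Let $y_a$ be $1$ for valid vertices and $0$ otherwise. We use induction on the number of vertices.

Fix the pivot $v$. Pairs containing $v$ contribute equally to both counts. By induction, so do the pairs within either side of the pivot, in total expectation.

A remaining pair has $a\to v\to b$, and Quicksort places $a$ first. Its contributions agree unless $b\to a$, in which case their difference is $y_b-y_a$. In that case the three vertices form a directed cycle. Each is equally likely to be the pivot, and the three corresponding differences sum to
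$$
(y_b-y_a)+(y_a-y_v)+(y_v-y_b)=0 .
$$
Averaging over the pivot proves the claim. ∎

#### Proof of Lemma 1

Condition on which of the $m$ candidates are valid, and let $G$ be their number. Quicksort compares each pair at most once, so we may draw all votes in advance.

Let $I_i$ count the invalid candidates placed ahead of the $i$-th valid candidate in the sorted order. That candidate has position $i+I_i$, and $I_1\le\cdots\le I_G$. Lemma 3 and the average edge give
$$
\mathbb E\sum_{i=1}^GI_i\le\frac\theta2\,G(m-G).
$$
Since the $I_i$ are nondecreasing, every integer $0\le q\le G$ satisfies
$$
\mathbb E\sum_{i=1}^qI_i\le\frac\theta2\,q(m-G)\le\frac\theta2\,q(m-q).
$$

Position $j$ is selected with probability $(2r-2j+1)_+/r^2$. The conditional probability of a valid output is therefore at least
$$
\frac1{r^2}\,\mathbb E\sum_{i=1}^q(2r-2i+1-2I_i)\ \ge\ \frac{q\,\big(2r-\theta m-(1-\theta)q\big)}{r^2}.
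$$

Now take $q\sim\operatorname{Bin}(G,p_0/p)$ and average over the labels. Then $q\sim\operatorname{Bin}(m,p_0)$, so
$$
\mathbb Eq=mp_0,\qquad \mathbb Eq^2=mp_0\big(1+(m-1)p_0\big).
$$
The success probability is at least
$$
\frac{mp_0(2r-\zeta)}{r^2}\ \ge\ \frac{mp_0}{r}\ \ge\ \frac{mp_0}{\zeta+1}.
$$
Finally, $\zeta+1\le m(\theta+(1-\theta)p_0)+2$. ∎

#### Proof of Lemma 2

Condition on a population at depth $t$ whose valid fraction is at least $x_t$. A candidate drawn from it is valid with probability at least $\alpha x_t$. Conditional on being valid, its law is a mixture of the $g_s$. Conditional on being invalid, its law is a mixture of the $b_{s'}$. Assumption 2 is bilinear in these two laws, so it holds for the mixtures.

By Lemma 1, the number of valid members in the next population dominates $\operatorname{Bin}(N,F_m(x_t))$. Chernoff's bound shows that it falls below $(1-\eta)NF_m(x_t)$ with probability at most
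$$
e^{-\eta^2NF_m(x_t)/2}\le e^{-\eta^2Nx_{t+1}/2}.
$$
The initial population is entirely valid. A union bound over the first depth at which a target is missed completes the proof. ∎

#### Proof of Theorem 2

All impossibility statements follow from Proposition 1, proved below. We give the protocols.

**Above the threshold.** Set
$$
x_t=x=\frac{\Delta}{4\alpha},\qquad \eta=\frac{\Delta}{2\alpha},\qquad m=\Big\lceil\frac8\Delta\Big\rceil,\qquad N=\Big\lceil32\Big(\frac\alpha\Delta\Big)^3\ln\frac L\delta\Big\rceil .
$$
The denominator of $F_m(x)$ is at most $\theta+\Delta/2=\alpha(1-\eta)$, so $(1-\eta)F_m(x)\ge x$. By Lemma 2, every population has valid fraction at least $x$, except with probability $\delta$. The cost is at most $LNm^2=O(L\log L)$. With a terminal verifier, we check the final population, which proves the first claim of part 3.

Without that verifier, stop at depth $L-1$. Sample $n_0=\lceil x^{-1}\ln(1/\delta)\rceil$ members uniformly with replacement. Except with probability $\delta$, at least one is valid. Process them in sequence, keeping a current champion and deciding each challenge by the majority of an odd number of independent duels.

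By Theorem 1 and Hoeffding's inequality, $O((\alpha/\Delta)^2\log(n_0/\delta))$ duels per challenge suffice to decide all valid–invalid challenges correctly, except with probability $\delta$. The last champion is then valid.

Apply $\mathsf{Sel}_{m',\alpha}$ to its children, with $m'=\lceil2/(\theta\delta)\rceil$. Lemma 1 gives success probability at least $c-\delta$. The cost of these final stages is independent of $L$, and the overall accuracy is at least $c-4\delta$. Rescaling $\delta$ proves part 1.

**At or below the threshold.** Let $F(x)=\alpha x/(\theta+(1-\theta)\alpha x)$, and define $y_0=1$ and $y_{t+1}=F(y_t)$. Since $1/y_{t+1}=2\sigma+1/(Ry_t)$, we have
$$
y_t=\frac{R^t}{1+2\sigma\sum_{j=1}^tR^j}.
$$
This sequence is decreasing because $R\le1$.

For $\eta\in(0,1)$, take $m=\lceil2/(\theta\eta)\rceil$ and $x_t=(1-\eta)^{2t}y_t$. Then $F_m\ge(1-\eta)F$. Also, $F(x)/x$ is decreasing, so $F(x_t)\ge(1-\eta)^{2t}y_{t+1}$. The hypothesis of Lemma 2 follows.

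Output a uniform member of the final population. Letting $N\to\infty$ and then $\eta\to0$ gives $V_L\ge y_L$. For $R<1$,
$$
1+2\sigma\sum_{j\ge1}R^j=\frac{1-\alpha}{1-R},
$$
which completes part 2.

With a terminal verifier, take $\eta=1/(4L)$. Then $x_L\ge y_L/2\ge R^L/(2L+2)$. For $N=\lceil2\eta^{-2}x_L^{-1}\ln(2L)\rceil$, the last population contains a valid leaf with probability at least $\frac12$. Constructing and checking it takes at most $LNm^2+N=R^{-L}\operatorname{poly}(L)$ calls. ∎

### A.3 Decoys and Accuracy Ceilings

Consider the decoy tree with rate $\varphi$, and put $h=\lceil\alpha M/\varphi\rceil\le M$. Its coverage is $\alpha'=h\varphi/M\ge\alpha$, so Assumption 1 holds.

A valid child is marked. It loses with probability $\frac12$ against a marked opponent and never loses against an unmarked one. Its average error against $b_{s'}$ is therefore
$$
\frac\varphi2\quad\text{if $s'$ is invalid},\qquad\qquad \frac{\varphi-\alpha'}{2(1-\alpha')}\le\frac{\varphi-\alpha}{2(1-\alpha)}\le\frac\varphi2\quad\text{if $s'$ is valid}. \tag{1}
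$$

Neither the proposer nor the comparator depends on the random labels. A protocol's output is thus independent of those labels. Each fixed leaf is valid with probability at most $(h/M)^L$. Letting $M\to\infty$, we conclude that the worst-case accuracy over these instances is at most
$$
(\alpha/\varphi)^L. \tag{2}
$$

#### Proof of Proposition 1

For part 1, attach a depth-one decoy tree with $\varphi=\alpha+\theta(1-\alpha)$ to a path of $L-1$ forced valid steps. All non-leaf states are valid. By (1), the average error is at most $\theta/2$. By (2), accuracy is at most $\alpha/\varphi=c$.

For part 2, take $\varphi=\theta$. Both assumptions hold by (1), and (2) gives $V_L\le R^L$.

If a terminal verifier is available, run the protocol with every verifier answer replaced by "invalid". This run names at most $C+1$ leaves, including its output, independently of the labels. The real run agrees with it until a valid leaf is queried. It can therefore succeed only if one of those leaves is valid. A union bound gives $(C+1)R^L$.

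For part 3, we use an argument of the kind familiar from noisy computation (Feige et al., 1994). Take a binary tree in which each internal state has an independent, uniformly random *preferred* child. A state is valid if every step leading to it is preferred. The proposer returns the preferred child with probability $\max\{\alpha,\frac12\}$.

Given two distinct states of equal depth, the comparator considers their last common ancestor. With probability $\frac12+\sigma$, it selects the state that took the preferred branch there. Both assumptions hold.

Each call is a noisy observation of at most one hidden bit. Its likelihood ratio lies in $[1/\Lambda,\Lambda]$ for a constant $\Lambda=\Lambda(\alpha,\sigma)>1$. The posterior on the bits is consequently a product distribution, even when calls are adaptive. If the bit at $s$ has been observed $n_s$ times, either value has posterior probability at most
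$$
\frac1{1+\Lambda^{-n_s}}\le1-\tfrac12\Lambda^{-n_s}.
$$
After at most $C$ calls, every leaf has posterior probability of validity at most
$$
\exp\Big(-\tfrac12\sum_{s}\Lambda^{-n_s}\Big)\le\exp\Big(-\tfrac L2\Lambda^{-C/L}\Big).
$$
Here the sum runs over its $L$ ancestors, and the inequality is Jensen's. Requiring this bound to be at least $v$ proves the claim. ∎

#### Proof of Proposition 2

Applying $\mathsf{Sel}_{m,\alpha}$ at each successive state compares only siblings and uses Assumption 2 only with $s'=s$. Its accuracy is at least $c^L-o(1)$ as $m\to\infty$.

For the converse, take the depth-$L$ decoy tree with $\varphi=\alpha+\theta(1-\alpha)$. By (1), Assumption 2 holds whenever $s'$ is valid. Thus (2) proves the bound $c^L$ in case 2.

For case 1, alter the comparator on pairs with different parents so that it always prefers a valid state to an invalid one. Assumption 2 now holds in full. The protocol never queries an altered pair, so (2) still applies. ∎

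### A.4 Thresholds for Arbitrary Judges

**Lemma 4 (Symmetrization).** *Fix any $k$-ary judge. Let $\mu_j,q_j$, for $0\le j\le d$, be probability distributions with $\alpha q_j\le\mu_j$ pointwise. If $\tau$ is a uniform permutation of $\{0,\ldots,d\}$, then*
$$
\mathbb E_\tau\,T\big(q_{\tau(0)},\mu_{\tau(1)},\ldots,\mu_{\tau(d)}\big)\in\mathcal N_\alpha .
$$

*Proof.* Write $\mu_j=\alpha q_j+(1-\alpha)q'_j$, where $q'_j$ is a probability distribution. Define $D(z,\pi)$ by the following experiment. Assign distinct, uniformly random indices from $\{0,\ldots,d\}$ to the blocks of $\pi$. If the block of slot $i$ has index $j$, fill that slot independently from $q_j$ when $z_i=1$, and from $q'_j$ otherwise. Then call the judge. Partitions with more than $d+1$ blocks never occur and may be treated arbitrarily.

For any $f$, the permutation $\tau$ induces exactly this random assignment on the blocks of $\pi_f$. Averaging a Bernoulli$(\alpha)$ mark turns a draw from $q_j$ or $q'_j$ into a draw from $\mu_j$. The statistics of $D$ at rate $\alpha$ are therefore the displayed array. ∎

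#### Proof of Theorem 3

**Part 2.** Choose a decoy judge $D$ whose statistics at rate $\theta_K$ lie in $K$. Use the decoy tree with $\varphi=\theta_K$. On any tuple, let the judge answer according to $D(z,\pi)$, where $z$ records the marks and $\pi$ groups the slots by parent.

Valid children are always marked, and children of invalid states are marked at rate $\theta_K$. Hence Assumption 3 holds. The judge is independent of the labels, so (2) gives the result.

**Part 1: a separating score.** Since $\alpha>\theta_K$, the compact convex sets $K$ and $\mathcal N_\alpha$ are disjoint. There is therefore a linear functional $\lambda$ with
$$
\lambda\cdot T\le0\quad\text{on }\mathcal N_\alpha,\qquad\qquad \lambda\cdot T\ge1\quad\text{on }K .
$$
An additive constant can be absorbed into $\lambda$ because each $T_f$ is a probability vector. Put $B=\sum_f\max_{o\in O}|\lambda_f(o)|$.

**An elimination test.** Let $s_0,\ldots,s_d$ be distinct non-leaf states of equal depth. Draw $n$ children of each, and call the judge once on every $k$-tuple of sample indices. Regard the resulting table as a deterministic judge on those indices, with statistics $\widehat T$.

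Let $\widehat\mu_j$ be uniform on the indices belonging to $s_j$. For a probability distribution $q$ on those indices, define
$$
H_j(q)=\mathbb E\big[\lambda\cdot\widehat T(q,\widehat\mu_{\tau(1)},\ldots,\widehat\mu_{\tau(d)})\ \big|\ \tau(0)=j\big],
\qquad
\Gamma_j=\max_{q:\ \alpha q\le\widehat\mu_j}H_j(q),
$$
where the expectation is over $\tau$ only. We have $|\Gamma_j|\le B$. Applying Lemma 4 to the maximizers gives, for every table,
$$
\sum_{j=0}^d\Gamma_j\le0. \tag{3}
$$

Suppose that $s_j$ is the only valid state among $s_0,\ldots,s_d$. Condition on which of its samples are valid, and let $G$ be their number. If $G\ge1$, let $q^*$ be uniform on their indices.

In the expression defining $\widehat T_f(q^*,\ldots)$, two of the $k$ drawn indices coincide with probability at most $k^2/(2G)$. When the indices are distinct, the corresponding states are independent and have the laws required by Assumption 3. Hence
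$$
\mathbb E\big[H_j(q^*)\mid G\big]\ge1-\frac{Bk^2}G .
$$

If $G\ge\alpha n$, then $q^*$ is feasible in the definition of $\Gamma_j$. Otherwise, put mass $1/(\alpha n)$ on each valid index and spread the remainder uniformly over the other indices. This gives a feasible distribution at total variation distance $1-G/(\alpha n)$ from $q^*$. Changing the distribution in at most $k$ slots changes $H_j$ by at most $2Bk$ times that distance. In both cases,
$$
\mathbb E[\Gamma_j\mid G]\ \ge\ 1-\frac{Bk^2}{G}-2Bk\Big(1-\frac G{\alpha n}\Big)_+ .
$$

The variable $G$ dominates $\operatorname{Bin}(n,\alpha)$, and $\Gamma_j\ge-B$ when $G=0$. Thus $\mathbb E\Gamma_j\ge1-o(1)$ as $n\to\infty$, uniformly over instances. Fix $n$, depending only on $\alpha,k,B$, so that $\mathbb E\Gamma_j\ge\frac12$.

Repeat this experiment $\lceil8B^2\ln(1/\delta')\rceil$ times independently, and eliminate a state with the smallest average score. By (3), that average is at most zero. By Hoeffding's inequality, a uniquely valid state has a positive average with probability at least $1-\delta'$. The test therefore eliminates the only valid state with probability at most $\delta'$.

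**The beam.** Start with the root. At each depth less than $L-1$, draw $w=\lceil\alpha^{-1}\ln(2L/\delta)\rceil$ children of every retained state, and remove duplicates. While more than $d$ states remain, apply the elimination test to any $d+1$ of them, with $\delta'=\delta/(2Ldw)$.

If the old list contains a valid state, expansion produces a valid child except with probability $\delta/(2L)$. An elimination can remove the last valid state only when it is the only valid state in that test. There are at most $Ldw$ tests. A union bound shows that all lists contain a valid state with probability at least $1-\delta$.

The cost is $O(L\log^2(2L/\delta))$. Finally, choose a uniform member of the list at depth $L-1$ and call the proposer once. The resulting leaf is valid with probability at least $(1-\delta)\alpha/d$. ∎

#### Proof of Corollary 1

Consider a decoy judge that meets the relevant specification at rate $\varphi$.

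For a critic, a child of an invalid state is marked with probability $\varphi$, and is then treated exactly like a valid child. Hence $1-\beta\ge\varphi(1-\gamma)$. Equality is attained by accepting marked candidates with probability $1-\gamma$ and rejecting all others.

For self-consistency, both children of an invalid state are marked with probability $\varphi^2$, so $\rho_0\ge\varphi^2\rho_1$. Equality is attained by reporting agreement with probability $\rho_1$ on marked pairs, and never otherwise.

For a listwise judge, give all $k$ slots independent Bernoulli$(\varphi)$ marks and distinct parents. The probability that the selected slot is marked is at least $k\varphi\kappa$. It is at most $1-(1-\varphi)^k$, the probability that any slot is marked. Choosing a uniform marked slot whenever one exists attains this upper bound. The ratio
$$
\frac{1-(1-\varphi)^k}{k\varphi}=\frac1k\sum_{j=0}^{k-1}(1-\varphi)^j
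$$
decreases strictly from $1$ to $1/k$, which identifies the threshold. Taking $k=2$ and $\kappa=\frac12+\sigma$ gives $1-2\sigma$.

For several judges, let $\varphi$ be their smallest threshold. If $\alpha>\varphi$, use the judge with that threshold alone.

Suppose instead that $\alpha<\varphi$. A decoy judge at any rate $\varphi'>\varphi$ can be simulated at rate $\varphi$, by changing each unmarked slot to marked independently with probability $(\varphi'-\varphi)/(1-\varphi)$. All the specifications can therefore be met on a single decoy tree of rate $\varphi$. By (2), accuracy is at most $(\alpha/\varphi)^L$. ∎
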